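# Minimal AutoHebb: Exact Learning-Rate Limits and Optimal Training Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Levine, van Dijk and Kay reduced a self-modifying Hebbian network for transitive inference (TI) to a minimal error-driven model. For separable trials with items of dimension $d$, they proved that its weights converge when the learning rate satisfies $\eta\le 1/d$, and that errors eventually stop when $\eta=1/d$. They gave no bound on the training time.

We determine the optimal form of both results. For $m$ trial types with margin $\nu$, put $s=2\nu\sqrt{1-\nu^2}$. For every initialization and trial order, we show that (i) the weights converge if $\eta d<1/(1-s)$, and (ii) errors stop if $1/(1+s)<\eta d<1/(1-s)$. Both ranges are exact as functions of $\nu$, and both pass the classical limit $\eta d=1$ of the relaxation method. We also show that (iii) away from the ends of the second range, errors stop after $O(m\nu^{-2}\log(1/\nu))$ epochs. A TI task with binary items attains this bound, including the logarithm. Lastly, for random items of sufficiently high dimension, the unperturbed network learns a correct 0-shot response to every item pair.

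## 1 Introduction

A learner that controls its own plasticity has two problems to solve. Its weight changes must remain stable, and they must end once the task has been learned. Large updates threaten stability, while small updates can leave the learner correcting ever smaller errors forever.

Levine, van Dijk and Kay [1] studied both problems for a minimal network extracted from their AutoHebb architecture. Assuming that the trials are linearly separable, they proved convergence for $\eta\le1/d$ [1, Theorem B.1] and finitely many errors for $\eta=1/d$ [1, Theorem B.4]. To exclude tied responses, they randomly perturbed the fixed weights, and they left the unperturbed case open.

Their learning rule is the relaxation method of Agmon [2] and of Motzkin and Schoenberg [3], with relaxation parameter $\lambda=2\eta d$. The classical theory concerns $0<\lambda\le2$. Finite termination for reflections ($\lambda=2$) goes back to [3]. Goffin [4] extended it to an interval of parameters below $2$ determined by the width of the solution cone. The half of our termination range that lies below $\lambda=2$ should be credited to him.

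Less is known about the time needed to terminate. Geometric convergence rates [2, 4, 5] do not bound the time of the last error. Athreya, Burdzy and Duarte [6] proved termination for reflections applied in arbitrary order, and Burdzy and Duarte [7, Theorem 4.4] made this quantitative. For $m$ constraints with margin $\nu$, their result allows $(C/\nu)^{5m}$ errors. Perceptron-type termination theorems [8, 9] use step sizes that are not proportional to the output, so they do not cover the Hebbian rule.

In this study, we find the exact extent to which convergence and termination persist beyond $\lambda=2$. We also give matching upper and lower bounds on the number of passes through the data. To our knowledge, both results are new for the relaxation method itself. Our termination proof follows [3, 6, 7] in discarding constraints that stay away from their boundaries. Its additional ingredients are a path-length inequality that holds beyond $\lambda=2$ and a time reversal that exchanges learning rates above and below $1/d$.

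## 2 The minimal AutoHebb network

### 2.1 Architecture

The items are $\mathbf x_1,\dots,\mathbf x_N\in\{-1,+1\}^d$. A trial of type $IJ$, with $I\ne J$, presents the concatenation $\mathbf x_{IJ}=(\mathbf x_I,\mathbf x_J)$. The output is
$$y_{IJ}(t)=\langle\mathbf w(t),\mathbf x_{IJ}\rangle,\qquad \mathbf w(t)=\mathbf w(0)+\mathbf P(t),$$
where $\mathbf P(t)$ holds the plastic weights. The fixed weights in [1] are $\bar{\mathbf 1}=(\mathbf 1_d,-\mathbf 1_d)$. We allow any $\mathbf w(0)\in\mathbb R^{2d}$ unless stated otherwise.

### 2.2 Plasticity

The correct sign on trial $IJ$ is $\operatorname{sgn}(I-J)$. We call a strictly wrong sign an *error* and a zero output a *tie*. An error replaces $\mathbf w$ by $\mathbf w-\eta y_{IJ}\mathbf x_{IJ}$, where $\eta>0$. Other trials leave the weights unchanged.

For a type $k=IJ$, define the unit vector $\mathbf q_k=\operatorname{sgn}(I-J)\,\mathbf x_{IJ}/\sqrt{2d}$. Put
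$$\lambda=2\eta d,\qquad \varepsilon=\frac1{\eta d}-1.$$
If type $k_t$ is shown at time $t$, the rule becomes
$$\mathbf w(t+1)=\mathbf w(t)+c_t\mathbf q_{k_t},\qquad c_t=\lambda\max\{0,-\langle\mathbf q_{k_t},\mathbf w(t)\rangle\}.\tag{1}$$
At each error,
$$-2\langle\mathbf q_{k_t},\mathbf w(t)\rangle=(1+\varepsilon)c_t,\qquad 2\langle\mathbf q_{k_t},\mathbf w(t+1)\rangle=(1-\varepsilon)c_t.\tag{2}$$

## 3 Tasks

A task is a set of $m$ trial types. In TI, training uses the $m=2(N-1)$ adjacent types, those with $|I-J|=1$. The remaining types test 0-shot inference.

A task has *margin at least* $\nu\in(0,1/\sqrt2]$ if some unit vector $\mathbf u$ satisfies $\langle\mathbf u,\mathbf q_k\rangle\ge\nu$ for all its types. The existence of such a $\nu$ is exactly the separability hypothesis of [1]. Throughout,
$$s=2\nu\sqrt{1-\nu^2}\in(0,1],$$
and $1/(1-s)$ means $\infty$ when $s=1$.

An *epoch* is a block of consecutive trials containing every type in the task. Its order and length are arbitrary and may vary between epochs.

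## 4 Results

**Learning rates and training time.** Our main result, proved in Appendices A.1–A.3, has three parts. The first two hold for every task with margin at least $\nu$, every initialization and every trial sequence.

1. If $\varepsilon>-s$, the weights converge (Theorem A.1).
2. If $|\varepsilon|\le\theta s$ with $0\le\theta<1$, there are finitely many errors, and none occurs after $m\lceil K\log K\rceil$ epochs. Here $K=C_\theta/\nu^2$, the constant $C_\theta$ depends only on $\theta$, and $C_0=2$ (Theorem A.2).
3. Convergence can fail whenever $\varepsilon\le-s$, and termination can fail whenever $|\varepsilon|\ge s$ (Proposition A.3). The epoch bound is optimal up to a constant factor, even for TI with $\eta=1/d$ and $\mathbf w(0)=\bar{\mathbf 1}$ (Theorem A.4).

**Table 1. Guarantees for $m$ trial types with margin $\nu$.**

| Guarantee | Levine et al. [1] | Other earlier work | This study |
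|---|---|---|---|
| Weights converge | $\eta d\le1$ | $\eta d\le1$ [2, 3] | $\eta d<\frac1{1-s}$, exact |
| Errors stop | $\eta d=1$ | $\frac1{1+s}<\eta d\le1$ [4] | $\frac1{1+s}<\eta d<\frac1{1-s}$, exact |
| Worst-case epochs at $\eta d=1$ | no bound | $(C/\nu)^{5m}$ [7] | $\Theta(m\nu^{-2}\log\frac1\nu)$ |

**Random items and 0-shot inference.** For uniformly random items with $N\le d/2$, TI training ends with high probability after $O(N^4\log N)$ epochs, whatever the trial order. When $N=o(\sqrt d)$, almost every learning rate near $1/d$ also avoids ties without any perturbation (Corollary A.5).

When $d\gg N^8\log d$, the unperturbed network with $\eta=1/d$ makes at most $N(N-1)$ errors and ends up correct on every pair, with probability tending to one (Theorem A.6).

## 5 Discussion

The learning rate $1/d$ lies inside an open interval on which learning terminates, and this interval is symmetric in $1/\eta$. The margin controls both its width and the training time. Neither quantity otherwise depends on the dimension or the initialization.

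Our optimality statements are worst-case statements at a given margin, and the lower bound on training time assumes $\nu\le c_0N^{-4}$. Typical random items may tolerate more learning rates and train faster. For arbitrary trial sequences our bound counts epochs, and it gives a polynomial bound on errors when the epochs have polynomial length.

We settle the unperturbed case at $\eta=1/d$ only in high dimension. Some hypothesis is needed there: if all items have the same coordinate sum, every trial is a tie and nothing is learned. The two-layer linking network of [1] is not treated here.

## Appendix A. Analysis of the minimal network

Theorems A.1 and A.2 use only Eq. (1), so they hold for arbitrary unit vectors $\mathbf q_k$. The constant $C_\theta$ is that of Lemma B.1.

### A.1 Plastic weight updates

**Theorem A.1.** *Suppose the margin is at least $\nu$ and $\varepsilon>-s$. Put $\theta=\max\{0,-\varepsilon/s\}$. For every trial sequence,*
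$$\sum_{t\ge0}\|\mathbf P(t+1)-\mathbf P(t)\|\le \frac{C_\theta\|\mathbf w(0)\|}{\nu}.$$
*In particular, $\mathbf P(t)$ converges.*

*Proof.* By Eq. (2), each error satisfies $0<(1-\theta s)c_t\le-2\langle\mathbf q_{k_t},\mathbf w(t)\rangle$. Apply Lemma B.1 to the errors before time $T$, and let $T\to\infty$. ∎

### A.2 Learning

Call a block of trials $[t,t')$ a *round* if it shows some type minimizing $\langle\mathbf q_k,\mathbf w(t)\rangle$ over the task. Every epoch is a round.

**Theorem A.2.** *Suppose the task has $m$ types and margin at least $\nu$. Let $|\varepsilon|\le\theta s$ with $0\le\theta<1$, and put $K=C_\theta/\nu^2$. Then:*

1. *After $m\lceil K\log K\rceil$ successive rounds, $\langle\mathbf q_k,\mathbf w\rangle\ge0$ for every type $k$, and no further error occurs.*
2. *Every infinite trial sequence produces finitely many errors.*

*Proof.* Fix any time $T$ after the rounds in part 1. For $t\le T$, let $\ell(t)=\sum_{t\le i<T}c_i$. Let $F(t)$ be the set of types that have an error in $[t,T)$. We first claim that, if $F(t)\neq\emptyset$, then
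$$\min_{k\in F(t)}\langle\mathbf q_k,\mathbf w(t)\rangle\le-\frac{\ell(t)}K,\qquad \max_{k\in F(t)}\langle\mathbf q_k,\mathbf w(T)\rangle\ge\frac{\ell(t)}K.\tag{3}$$

Write $-M$ for the minimum. The first error in $[t,T)$ shows that $M>0$. The point $\mathbf v=\mathbf w(t)+(M/\nu)\mathbf u$ satisfies $\langle\mathbf q_k,\mathbf v\rangle\ge0$ for all $k\in F(t)$. At each error time $i\in[t,T)$, we therefore have
$$-2\langle\mathbf q_{k_i},\mathbf w(i)-\mathbf v\rangle\ge(1+\varepsilon)c_i\ge(1-\theta s)c_i.$$
Since $\|\mathbf w(t)-\mathbf v\|=M/\nu$, Lemma B.1 applied to $\mathbf w(i)-\mathbf v$ gives $\ell(t)\le KM$. This is the first inequality.

For the second, consider the reversed path $-\mathbf w(T),-\mathbf w(T-1),\dots,-\mathbf w(t)$. Its increments are the same vectors $c_i\mathbf q_{k_i}$, and its nonzero steps satisfy Eq. (2) with $-\varepsilon$ in place of $\varepsilon$. Since $|\varepsilon|\le\theta s$, the preceding argument applies to this path. This proves Eq. (3).

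Now let $[t,t')$ be a round with $t'\le T$ and $\ell(t)>0$. By Eq. (3), it shows a type $k$ with $\langle\mathbf q_k,\mathbf w(t)\rangle\le-\ell(t)/K$. Immediately after that trial, $\langle\mathbf q_k,\mathbf w\rangle\ge0$, because $\varepsilon<1$. The weights thus travel at least $\ell(t)/K$ during the round, so
$$\ell(t')\le(1-1/K)\,\ell(t).$$

Suppose $t''\le T$ is reached from $t$ by $\lceil K\log K\rceil$ rounds. Then $\ell(t'')<\ell(t)/K$. Take $k\in F(t)$ attaining the maximum in Eq. (3). For $t''\le i\le T$,
$$\langle\mathbf q_k,\mathbf w(i)\rangle\ge\ell(t)/K-\ell(t'')>0.$$
Hence $k\notin F(t'')$. So $F$ loses an element every $\lceil K\log K\rceil$ rounds until it is empty. Since $T$ and the later trials are arbitrary, no continuation can produce an error. This proves part 1.

For part 2, pass to a time after which only the types shown infinitely often appear. These types form a task with margin at least $\nu$, and the remaining sequence splits into epochs for that task. Part 1 applies. ∎

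If trials are drawn independently and uniformly, the expected wait to complete a round is at most $m$. The expected time of the last error is then at most $m^2\lceil K\log K\rceil$. If a most violated type is always shown, as in [3, 4], every trial is a round.

We next show that neither range of learning rates can be enlarged, even by an endpoint. The real-root criterion used below is familiar from inelastic collapse [10].

**Proposition A.3.** *Let $N=2$ and $\mathbf x_1=\mathbf 1_d$. Obtain $\mathbf x_2$ by flipping $n$ entries of $\mathbf x_1$, where $0<n<d/2$. The margin is exactly $\nu=\sqrt{n/d}$. Start from $\bar{\mathbf 1}$ and alternate the types $12$ and $21$. If $|\varepsilon|\ge s$, every trial is an error. If $\varepsilon\le-s$, the weights are also unbounded.*

*Proof.* The two trial vectors have inner product $-g$, where $g=1-2n/d>0$. Their margin is $\sqrt{(1-g)/2}=\nu$, and $s^2=1-g^2$. Initially both have the same negative inner product with the weights.

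Put $v_t=-\langle\mathbf q_{k_t},\mathbf w(t)\rangle$. As long as all previous trials are errors,
$$v_1=(1+\lambda g)v_0,\qquad v_{t+1}=\lambda g\,v_t-(\lambda-1)v_{t-1}.$$
If $\lambda\le1$, all terms are positive. If $\lambda>1$, the characteristic polynomial has discriminant
$$\lambda^2g^2-4(\lambda-1)=\lambda^2(\varepsilon^2-s^2)\ge0.$$
Its roots satisfy $0<z_-\le z_+$, and
$$v_{t+1}-z_+v_t=z_-^t(1+z_-)v_0>0.$$
Thus $v_t\ge z_+^tv_0>0$ for all $t$. If $\varepsilon\le-s$, then $\lambda>2$, so $z_+^2\ge\lambda-1>1$ and $v_t\to\infty$. ∎

### A.3 A slow curriculum for TI

**Theorem A.4.** *There is an absolute constant $c_0>0$ with the following property. Let $N\ge10$ be even and $0<\nu\le c_0N^{-4}$. Then there are a dimension $d$, a TI task on $N$ binary items with margin at least $\nu$, and a sequence of at least*
$$c_0N\nu^{-2}\log(1/\nu)$$
*permutations of the adjacent types, such that the network with $\eta=1/d$ and $\mathbf w(0)=\bar{\mathbf 1}$ makes an error in every permutation.*

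*Proof.* We first construct a slow run of reflections for auxiliary unit vectors, and then realize it with items. Each halving of the state takes on the order of $\nu^{-2}$ epochs. Each additional vector supports on the order of $\log(1/\nu)$ halvings.

Fix a rational $\sigma\in[12\nu,13\nu]$. We take $c_0$ small enough for the numerical inequalities below to hold. Put
$$J=N/2-4,\qquad \mu=\sqrt{1-\sigma^2},\qquad \gamma=1-N^3\sigma^2,\qquad \delta=\sqrt{1-\gamma^2}.$$
Then $\mu$ and $\gamma$ are as close to $1$ as needed, and $N^3\sigma^2\le\delta^2\le2N^3\sigma^2$.

**Step 1: the auxiliary system.** Take orthonormal vectors $\mathbf e_0,\dots,\mathbf e_J$. Take unit vectors $\mathbf p,\mathbf p'$ orthogonal to all of them, with $\langle\mathbf p,\mathbf p'\rangle=-1/2$. Define two *heaters*, two *coolers* and $J$ *dampers* by
$$\mathbf v_{H\pm}=\pm\mu\mathbf e_0+\sigma\mathbf p,\qquad \mathbf v_{C\pm}=\pm\mu\mathbf e_0+\sigma\mathbf p',\qquad \mathbf v_{Dj}=\gamma\mathbf v_{H+}+\delta\mathbf e_j\quad(1\le j\le J).$$
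Write the state as
$$\mathbf w=h\mathbf e_0-\alpha\mathbf p-\beta\mathbf p'+\sum_{j=1}^J(b_j/\delta)\mathbf e_j,\qquad H=|h|.$$

Call a vector *opposed* if its $\mathbf e_0$-coordinate has the sign opposite to $h$. Its inner product with $\mathbf w$ is $g(f-\mu H)$ if it is opposed and $g(f+\mu H)$ otherwise, where

| Vector | $g$ | $f$ |
|---|---|---|
| heater | $1$ | $-\sigma(\alpha-\beta/2)$ |
| cooler | $1$ | $\sigma(\alpha/2-\beta)$ |
| damper $j$ | $\gamma$ | $b_j/\gamma-\sigma(\alpha-\beta/2)$ |

For each kind of vector, define
$$G=(2g^2\mu^2-1)H-2g^2\mu f.$$
Showing an opposed vector with $G>0$ produces an error, with step length
$$c=2g(\mu H-f)=\frac{H+G}{g\mu}.$$
We call this a *bounce*. It reverses the sign of $h$ and replaces $H$ by $G$. A cooler bounce lowers $\beta$ by $\sigma c$. Any other bounce lowers $\alpha$ by $g\sigma c$. A bounce on damper $j$ also raises $b_j$ by $\delta^2c$.

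**Step 2: one halving.** A *stage at scale $r$* begins with
$$0.99r\le\alpha\le r,\qquad 0.24r\le\beta\le0.25r,\qquad 2\sigma r\le H\le16\sigma r.\tag{4}$$
It uses one damper, which we assume satisfies
$$2\sigma r\le f\le r/1000\tag{5}$$
throughout the stage. Step 3 supplies this damper. We show that the stage can be made to contain at least $10^{-3}\sigma^{-2}$ bounces and to end with Eq. (4) at scale $r/2$, while maintaining
$$0.49r\le\alpha\le r,\qquad 0.12r\le\beta\le0.25r,\qquad H\ge2\sigma r.\tag{6}$$
These bounds and the estimates below are established together by induction on the bounces.

Choose as *absorber* either the pair of coolers or the damper. A *pulse* bounces on heaters until the absorber has an opposed vector with $G\ge2\sigma r$, and then bounces on that vector. Suppose a pulse starts with $2\sigma r\le H\le16\sigma r$ and the absorber has $0\le f\le B$, where $16\sigma r\le B\le r/1000$.

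By Eq. (6), the heaters have $-\sigma r\le f\le-0.36\sigma r$. As long as $H\le3B$, the following hold.

- Every bounce has $c\le7B$.
- A heater bounce raises $H$ by $2\mu|f|-2\sigma^2H\in[\sigma r/2,\,2\sigma r]$.
- A heater bounce changes the absorber's $f$ by at most $7\sigma^2B$. It therefore raises the absorber's $G$ by an amount in $(0,3\sigma r]$.

While the absorber has $G<2\sigma r$, we have $H<2.5B$. Once $G\ge2\sigma r$, a cooler can be used immediately, and the damper is opposed after at most one more heater bounce. So $H\le2.5B+4\sigma r\le3B$ throughout the pulse. The pulse consequently has at most $7B/(\sigma r)$ bounces, and it lowers $\alpha+\beta$ by at most
$$49B^2/r\le r/1000.\tag{7}$$

*Slow phase.* Take $B=16\sigma r$ and repeat cooler pulses until $\beta\le r/8$. Heater and cooler bounces are reflections in the span of $\mathbf e_0,\mathbf p,\mathbf p'$, so they preserve
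$$H^2+\alpha^2-\alpha\beta+\beta^2.$$
By Eq. (4), this quantity exceeds $0.73r^2$. Since $H\le48\sigma r$ and $0\le\beta\le\alpha$, we get $\alpha\ge0.8r$. The coolers therefore have $0.15\sigma r\le f\le\sigma r/2$, as required for a pulse.

Each cooler bounce lowers $\beta$ by at most $112\sigma^2r$, and $\beta$ must fall by at least $0.115r$. There are thus at least $10^{-3}\sigma^{-2}$ pulses. A pulse with a heater bounce ends with $H\le5\sigma r$. A pulse without one lowers $H$ by at least $0.2\sigma r$. Hence all pulses start with $H\le16\sigma r$. As there are more than $55$ of them, the phase ends with $H\le5\sigma r$.

*Fast phase.* Take $B=r/1000$ and repeat damper pulses until $\alpha\le r/2$. A pulse that starts with $G<2\sigma r$ ends with $H\le8\sigma r$. Any other pulse has at most one heater bounce, so by Eq. (5) its net change in $H$ is at most $2\sigma r-2\gamma^2\mu f\le0$. Thus every pulse ends with $H\le8\sigma r$.

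Both phases terminate, since every bounce has $c\ge4\sigma r$. Eq. (7) and the stopping rules preserve Eq. (6), and they give the final values
$$0.499r\le\alpha\le r/2,\qquad 0.124r\le\beta\le r/8,\qquad 2\sigma r\le H\le8\sigma r.$$
These satisfy Eq. (4) at scale $r/2$.

**Step 3: the full run.** Put
$$L=\left\lfloor\log_2\frac1{3000N^3\sigma}\right\rfloor,\qquad r_j=2^{-(j-1)L}.$$
Since $N^3\sigma\le(13c_0)^{3/4}\sigma^{1/4}$, we have $L\ge\frac14\log_2(1/\sigma)$. Start from the state $\mathbf w_0$ given by
$$\alpha=1,\qquad \beta=1/4,\qquad h=4\sigma/\mu,\qquad b_j=3\sigma r_j.$$
Run stages at the scales $r=2^{-i}$ for $0\le i<JL$, using damper $j$ when $2^{-L}r_j<r\le r_j$.

During these $L$ stages, $\alpha$ falls by at most $r_j$. The steps on damper $j$ therefore have total length at most $r_j/(\gamma\sigma)$, and $b_j$ grows by at most $2N^3\sigma r_j/\gamma$. This gives
$$2\sigma r\le3\sigma r_j-\sigma r\le f\le b_j/\gamma\le3N^3\sigma r_j\le r/1000,$$
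which is Eq. (5). The number of bounces is at least
$$10^{-3}JL\sigma^{-2}\ge c_0N\nu^{-2}\log(1/\nu).$$

By Eq. (6), every vector has $f\ge-\sigma r$, so every unopposed vector has positive inner product with $\mathbf w$. Each bounce can therefore be extended to a permutation of all $N/2$ vectors. Show the unopposed vectors first, then the bouncing vector, and then the rest, which are now unopposed. The bounce is the only update in this permutation.

**Step 4: binary items.** List the vectors as $\mathbf v_1,\dots,\mathbf v_{N/2}$ in the order $C-,\,H-,\,C+,\,H+,\,D1,\dots,DJ$.

On a three-point probability space with masses $(\mu^2,\sigma^2/4,3\sigma^2/4)$, define the random signs
$$\xi_{H\pm}=(\pm1,1,1),\qquad \xi_{C\pm}=(\pm1,1,-1).$$
Put $\xi_{Dj}=\zeta_j\xi_{H+}$, where the $\zeta_j$ are further independent signs with mean $\gamma$. Then $\mathbb E[\xi_k\xi_l]=\langle\mathbf v_k,\mathbf v_l\rangle$. All probabilities are rational. Listing the outcomes with multiplicity therefore gives sign vectors $\boldsymbol\xi_k$ with this normalized Gram matrix. Define preliminary items
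$$\mathbf x'_{2k-1}=(\boldsymbol\xi_k,-\boldsymbol\xi_k),\qquad \mathbf x'_{2k}=(\boldsymbol\xi_k,\boldsymbol\xi_k).$$
The trial vectors of the types $(2k,2k-1)$ have the Gram matrix of the $\mathbf v_k$. So do those of the types $(2k-1,2k)$, and the two families are orthogonal.

To bound the margin, identify the normalized items isometrically with $(\mathbf v_k,\mp\mathbf v_k)/\sqrt2$. Let $\mathbf A=(\mathbf a,\mathbf a')$, where
$$\mathbf a=\frac{2\sigma}{\mu}\mathbf e_0+\mathbf p-\mathbf p'+\frac{2\sigma}{\delta}\sum_{j=1}^Jj\,\mathbf e_j,\qquad \mathbf a'=\frac{\mathbf p+\mathbf p'}2.$$
Then $\|\mathbf A\|^2\le4\sigma^2/\mu^2+3+4J^3/N^3+1/4\le4$. The successive values of $\langle\mathbf a,\mathbf v_k\rangle/\sigma$ are
$$-3.5,\quad -0.5,\quad 0.5,\quad 3.5,\quad 3.5\gamma+2,\ \dots,\ 3.5\gamma+2J,$$
and $\langle\mathbf a',\mathbf v_k\rangle\in\{\sigma/4,\gamma\sigma/4\}$. So the inner product of $\mathbf A$ with a normalized item increases by at least $0.35\sigma$ from each item to the next. The unit vector in the direction $(\mathbf A,-\mathbf A)$ gives all adjacent types margin at least $0.35\sigma/4>\nu$.

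**Step 5: the initialization.** The numbers $\langle\mathbf v_k,\mathbf w_0\rangle$ are rational. Choose a positive integer $D$ such that every $D\langle\mathbf v_k,\mathbf w_0\rangle$ is an even integer. Let $\ell_0$ be the path length of the auxiliary run. Choose even integers $S_1,\dots,S_N$ with
$$S_{2k}-S_{2k-1}=D\langle\mathbf v_k,\mathbf w_0\rangle,\qquad S_{2k+1}-S_{2k}>2D\ell_0.$$
Choose sign vectors $\mathbf t_I$ of a common length with coordinate sums $S_I$. Let $\mathbf x_I$ consist of $n$ copies of $(\mathbf x'_I,-\mathbf x'_I)$ followed by $\mathbf t_I$.

With $\mathbf w(0)=\bar{\mathbf 1}$, the initial output on a trial is the difference of the two corresponding sums $S_I$, for every $n$. As $n\to\infty$, the Gram matrix $\Gamma$ of the trial vectors tends to that of the preliminary items. The margin is the distance from the origin to the convex hull of the trial vectors, which is continuous in $\Gamma$. It therefore exceeds $\nu$ for large $n$.

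The scaled outputs $Y_k=\sqrt{2d}\,\langle\mathbf q_k,\mathbf w\rangle/D$ evolve on a trial of type $k$ by
$$Y\longmapsto Y+2\max\{0,-Y_k\}\,\Gamma_{\cdot k}.$$
For each auxiliary bounce, show its permutation in the first family, then in the second family, and then show the remaining adjacent types. At the limiting $\Gamma$, both families reproduce the auxiliary run. The remaining outputs start above $2\ell_0$ and move by at most $2\ell_0$, so they cause no updates.

The sequence is finite, the update is continuous in $(Y,\Gamma)$, and an error is a strict inequality. All these errors therefore persist for sufficiently large $n$. ∎

### A.4 Random items and ties

From now on, $S_I$ denotes the coordinate sum of $\mathbf x_I$. For independent uniform items and $I\ne J$, the difference $S_I-S_J$ is a sum of $2d$ independent signs. It is even, and for every integer $z$,
$$\Pr(S_I-S_J=z)\le\binom{2d}{d}4^{-d}\le\frac1{\sqrt{\pi d}}.\tag{8}$$

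**Corollary A.5.** *There are absolute constants $c,C>0$ such that the following holds. Draw $2\le N\le d/2$ items independently and uniformly, and let $|\varepsilon|\le cN^{-3/2}$.*

1. *With probability at least $1-2e^{-cd}$, TI training has no error after $CN^4\log N$ epochs, for every initialization and trial order.*
2. *Suppose also that $\mathbf w(0)=\bar{\mathbf 1}$, and that $\eta$ is either transcendental or a rational whose numerator in lowest terms exceeds $2d$. Outside a further event of probability at most $N/\sqrt{\pi d}$, every adjacent output then has strictly the correct sign.*

*Proof.* Let $\sigma_{\min}$ be the least singular value of the $d\times N$ item matrix. By [11, Theorem 1.1], there are absolute constants $c_1,C_1>0$ such that
$$\Pr\!\left(\sigma_{\min}\le\tau(\sqrt d-\sqrt{N-1})\right)\le(C_1\tau)^{d-N+1}+e^{-c_1d}\qquad(\tau>0).$$
Hence $\sigma_{\min}\ge c_2\sqrt d$, for an absolute $c_2>0$, with the probability stated in part 1.

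On this event, there is a vector $\mathbf a$ with $\langle\mathbf a,\mathbf x_I\rangle=I-(N+1)/2$ for all $I$ and $\|\mathbf a\|\le N^{3/2}/(\sqrt{12}\,\sigma_{\min})$. The direction $(\mathbf a,-\mathbf a)$ gives margin
$$\frac1{2\sqrt d\,\|\mathbf a\|}\ge\sqrt3\,c_2N^{-3/2}.$$
For $c$ small enough, Theorem A.2 with $\theta=1/2$ proves part 1.

For part 2, fix the sequence of errors up to a given time. Each output is then the value at $\eta$ of an integer polynomial with constant term $S_I-S_J$, where $|S_I-S_J|\le2d$. If that term is nonzero, $\eta$ is not a root, by transcendence or by the rational root theorem. By Eq. (8), some adjacent pair has $S_I=S_J$ with probability at most $N/\sqrt{\pi d}$. ∎

### A.5 A representation of rank and 0-shot inference

For orthogonal items and $\eta=1/d$, the network sorts by adjacent exchanges, just as equal particles on a line exchange velocities in elastic collisions. We show that this behavior survives small correlations. Define
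$$\rho=\max_{I\ne J}\frac{|\langle\mathbf x_I,\mathbf x_J\rangle|}d,\qquad \Delta=\min_{I\ne J}|S_I-S_J|,\qquad V=\sum_{I<J}|S_I-S_J|.$$

**Theorem A.6.** *Let $\eta=1/d$ and $\mathbf w(0)=\bar{\mathbf 1}$, and suppose $8\rho V<\Delta$. Every sequence of adjacent trials produces at most $N(N-1)$ errors. If every adjacent type appears infinitely often, the final output has strictly the correct sign on all $N(N-1)$ ordered pairs.*

*For independent uniform items, the hypothesis holds with probability tending to one if $d\to\infty$ and $d/(N^8\log d)\to\infty$.*

*Proof.* Write $\mathbf w=(\mathbf a,-\mathbf b)$, $L_I=\langle\mathbf a,\mathbf x_I\rangle$ and $R_I=\langle\mathbf b,\mathbf x_I\rangle$, so that $y_{IJ}=L_I-R_J$. Form the two lists
$$(L_1,R_2,L_3,\dots)\qquad\text{and}\qquad(R_1,L_2,R_3,\dots).$$
Both start as $(S_1,\dots,S_N)$. An adjacent trial compares two neighbors in one list, and it is an error exactly when they are in decreasing order. The update exchanges these two values and changes every other entry by at most $\rho|y_{IJ}|$.

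Tag each entry with its initial value, and move the tags with the exchanges. Suppose all entries have so far stayed at distance less than $\Delta/2$ from their tags. Then every error, including the next one, removes one inversion of the tags. So each pair of tags is exchanged at most once in each list. The exchange of tags $S_I$ and $S_J$ has output of size at most
$$|S_I-S_J|+\Delta\le2|S_I-S_J|.$$
The total drift of any entry, including the next update, is thus at most $4\rho V<\Delta/2$. By induction, the entries always stay this close to their tags, and there are at most $2\binom N2$ errors.

If every adjacent type recurs, both lists end with the same increasing sequence of tags. Then $L_I$ and $R_I$ are both at distance less than $\Delta/2$ from the $I$th smallest tag. Hence $L_I-R_J$ has the sign of $I-J$.

For random items, Hoeffding's inequality gives $\rho\le\sqrt{6\log d/d}$ except with probability $N^2d^{-3}$. Since $\mathbb EV\le N^2\sqrt d$, we have $V\le\omega N^2\sqrt d$ except with probability $1/\omega$. On these events,
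$$8\rho V\le Z:=20\,\omega N^2\sqrt{\log d}.$$
By Eq. (8), $\Pr(\Delta\le Z)\le N^2(Z+1)/\sqrt{\pi d}$. All three exceptional probabilities tend to zero if $\omega\to\infty$ sufficiently slowly. ∎

## Appendix B. Supplementary mathematical statements

The following lemma compares progress along a separating direction with growth of the norm, as in the perceptron proof [8]. The identity in Eq. (10) supplies the exact constant $s$.

**Lemma B.1.** *For each $\theta\in[0,1)$ there is a constant $C_\theta\ge2$, with $C_0=2$, such that the following holds. Let $\nu\in(0,1/\sqrt2]$ and $s=2\nu\sqrt{1-\nu^2}$. Let $\mathbf u,\mathbf p_0,\dots,\mathbf p_{T-1}$ be unit vectors with $\langle\mathbf u,\mathbf p_t\rangle\ge\nu$. If*
$$\mathbf z_{t+1}=\mathbf z_t+c_t\mathbf p_t,\qquad 0<(1-\theta s)c_t\le-2\langle\mathbf p_t,\mathbf z_t\rangle\qquad(0\le t<T),$$
*then $\sum_{t<T}c_t\le C_\theta\|\mathbf z_0\|/\nu$.*

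*Proof.* If $\mathbf z_0=\mathbf 0$, no step is possible. By scaling, assume $\|\mathbf z_0\|=1$. Put $\mu=\sqrt{1-\nu^2}$, $\kappa=\theta s$, and
$$a_t=-1+\nu\sum_{i<t}c_i,\qquad R_t=\Big(1+\kappa\sum_{i<t}c_i^2\Big)^{1/2}.$$
The hypothesis gives $\|\mathbf z_{t+1}\|^2-\|\mathbf z_t\|^2\le\kappa c_t^2$. Therefore
$$a_t\le\langle\mathbf u,\mathbf z_t\rangle\le\|\mathbf z_t\|\le R_t.\tag{9}$$
For $\theta=0$ we have $R_T=1$, and the claim follows with $C_0=2$. From now on let $\theta>0$, and put $\Lambda=(1+\theta)/(1-\theta)$.

We first bound the growth until $a_t$ reaches $1$. Since $c_t\le2R_t/(1-\kappa)$ and $\kappa\le\min\{\theta,2\theta\nu\}$,
$$R_{t+1}\le\frac{1+\kappa}{1-\kappa}R_t\le\Lambda R_t,\qquad R_{t+1}-R_t\le\frac{\kappa c_t^2}{2R_t}\le(\Lambda-1)(a_{t+1}-a_t).$$
If $a_T<1$, then $\sum c_t<2/\nu$ and we are done. Otherwise, let $\tau$ be the first time with $a_\tau\ge1$. The two inequalities give $R_{\tau-1}\le1+2(\Lambda-1)$ and $R_\tau\le2\Lambda^2$.

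Now let $\tau\le t<T$. Abbreviate $a=a_t>0$, $R=R_t$, $c=c_t$ and $b=\sqrt{R^2-a^2}$. By Eq. (9), $\mathbf z_t$ has component at least $a$ along $\mathbf u$, and its orthogonal component has norm at most $b$. For $\mathbf p_t$, the corresponding bounds are $\nu$ and $\mu$. Hence
$$(1-\kappa)c\le2(\mu b-\nu a).$$
Expanding with $R^2=a^2+b^2$, $s=2\mu\nu$ and $\mu^2+\nu^2=1$ verifies
$$(1-s)aR^2-(2\mu a^2-\nu R^2)(\mu b-\nu a)=\mu(a-b)^2(\mu a+\nu b)\ge0.\tag{10}$$
It follows that
$$c\,(2\mu a^2-\nu R^2)\le2aR^2.$$
Indeed, this is immediate if the bracket is nonpositive. Otherwise, multiply the bound on $(1-\kappa)c$ by the bracket, and use Eq. (10) and $1-s\le1-\kappa$.

Multiplying by $\nu c/(a^2R^2)$ gives $sc^2/R^2\le a_{t+1}^2/a_t^2-1$. Since $R_{t+1}^2=R^2+\theta sc^2$, this says that
$$\frac{a_{t+1}^2}{a_t^2}\ge1+\frac1\theta\left(\frac{R_{t+1}^2}{R_t^2}-1\right).$$
Choose $\chi>0$, depending only on $\theta$, such that $(1+\chi)\Lambda^{2\chi}\le1/\theta$. Comparing derivatives shows that $1+(X-1)/\theta\ge X^{1+\chi}$ for $1\le X\le\Lambda^2$. Thus
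$$\frac{a_{t+1}}{a_t}\ge\left(\frac{R_{t+1}}{R_t}\right)^{1+\chi}.$$
Taking the product over $\tau\le t<T$ and using Eq. (9), we obtain
$$(R_T/R_\tau)^{1+\chi}\le a_T/a_\tau\le R_T.$$
So $R_T\le(2\Lambda^2)^{1+1/\chi}$. Finally, $\nu\sum_{t<T}c_t=1+a_T\le1+R_T$, and the lemma holds with $C_\theta=1+(2\Lambda^2)^{1+1/\chi}$. ∎
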